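\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ind}{ind}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bi}{\mathbf{i}}

\title{A Short Proof of the Optimal Approximation Rates for Deep ReLU Networks on Sobolev and Besov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega=[0,1]^d$. Siegel proved that ReLU networks of width $25d+31$ and depth $L$ approximate the unit balls of $W^s(L_q(\Omega))$ and $B^s_r(L_q(\Omega))$ in $L_p(\Omega)$ at the optimal rate $L^{-2s/d}$ whenever $1/q-1/p<s/d$. We give a short proof for the whole range of parameters, with width $d+10$. The binary digits of the B-spline coefficients reduce the problem to testing membership in a set of integers, and a parity identity does this with a single decoding loop. The proof needs no encoding of integer vectors, no trifling region and no median network. We also give a brief averaging proof of the matching lower bound.
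\end{abstract}

\section{Introduction}

A basic question about deep neural networks is how accurately a network of a given size can approximate functions of a given smoothness. For very deep ReLU networks and the classical smoothness spaces, the answer was found by Siegel \cite{siegel}. The purpose of this paper is to reach it by a much shorter route.

We first fix notation. Let $\Omega=[0,1]^d$, $s>0$ and $1\le q,r\le\infty$, with suprema in place of integrals when an index is infinite. For integer $s$ the Sobolev norm is given by
\[
\|f\|_{W^s(L_q(\Omega))}^q=\|f\|_{L_q(\Omega)}^q+\sum_{|\alpha|=s}\|\partial^\alpha f\|_{L_q(\Omega)}^q .
\]
When $\theta=s-\lfloor s\rfloor>0$, the sum is replaced by
\[
\sum_{|\alpha|=\lfloor s\rfloor}\int_{\Omega\times\Omega}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|^q}{|x-y|^{d+\theta q}}\,dx\,dy .
\]
Let $\omega_k(f,t)_q=\sup_{|h|\le t}\|\Delta_h^kf\|_{L_q}$ be the modulus of smoothness, the norm being taken over those $x$ with $x,x+kh\in\Omega$. The Besov norm is
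\[
\|f\|_{B^s_r(L_q(\Omega))}=\|f\|_{L_q(\Omega)}+\Big(\int_0^\infty\big(t^{-s}\omega_k(f,t)_q\big)^r\frac{dt}{t}\Big)^{1/r}.
\]
All integers $k>s$ give equivalent norms, and we fix an \emph{even} $k>s+1$. We will use the standard fact that both $W^s(L_q(\Omega))$ and $B^s_r(L_q(\Omega))$ embed continuously in $B^s_\infty(L_q(\Omega))$ \cite{triebel}.

Let $\sigma(t)=\max(t,0)$, acting on vectors entry by entry. As in \cite{siegel}, $\Upsilon^{W,L}(\R^d)$ denotes the networks with $L$ hidden layers of width $W$. These are the functions
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0:\R^d\to\R
\]
in which the $A_j$ are affine and all intermediate dimensions equal $W$.

For $p=q=\infty$, the rate $L^{-2s/d}$ was discovered by Yarotsky \cite{yar18} when $s\le1$, and was extended to higher smoothness, up to logarithms, in \cite{yz,lu}. These results rest on the bit extraction technique of \cite{bmm}. The general case is the following theorem.

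\begin{theorem}\label{upper}
Let $s>0$ and $1\le p,q,r\le\infty$ satisfy $\frac1q-\frac1p<\frac sd$, and let $X$ be $W^s(L_q(\Omega))$ or $B^s_r(L_q(\Omega))$. Then for all $f\in X$ and $L\ge1$,
\[
\inf_{g\in\Upsilon^{d+10,L}(\R^d)}\|f-g\|_{L_p(\Omega)}\le C\|f\|_X\,L^{-2s/d},
\]
where $C=C(s,p,q,d)$.
\end{theorem}

Since unused neurons can always be added, this contains Theorems 1 and 2 of \cite{siegel}, where the width is $25d+31$. Width $d+O(1)$ was obtained earlier in certain cases by Liu and Chen \cite{liu}. The rate is sharp by Theorem 3 of \cite{siegel}, which we also reprove.

\begin{theorem}\label{lower}
Let $s>0$, $1\le p,q,r\le\infty$ and $WL\ge2$. There is an $f$ in the unit balls of both $W^s(L_q(\Omega))$ and $B^s_r(L_q(\Omega))$ such that
\[
\inf_{g\in\Upsilon^{W,L}(\R^d)}\|f-g\|_{L_p(\Omega)}\ge c\min\{W^2L^2\log(WL),W^3L^2\}^{-s/d},
\]
where $c=c(s,d)>0$.
\end{theorem}

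The hard case of Theorem \ref{upper} is $p>q$, where the approximation must adapt to $f$. The proof in \cite{siegel} has three stages. The first represents integer vectors of length $N$ and $\ell^1$-norm at most $M$. It uses different encoders and decoders for $M\le N$ and $M>N$, treats large entries separately, and aligns the blocks of the code so that no entry is cut in two. The second stage approximates discontinuous piecewise polynomials away from a small ``trifling region''. The third removes this region by repeating the construction in several prime bases and taking a median with a sorting network. Yang \cite{yang} follows the same plan to obtain the rate $(WL)^{-2s/d}$ for growing width, and Yang and Fan \cite{yangfan} extend it to anisotropic and mixed smoothness. Nagler \cite{nagler} simplifies several standard components, including the median, in the H\"older case $p=q=\infty$. We consider only fixed width.

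Three observations allow us to drop most of this machinery.
\begin{enumerate}
\item \emph{Sets suffice.} We treat each binary digit of the coefficients separately. Chebyshev's inequality bounds the size of the set where a given digit equals $1$, and the costs of these sets add up without any logarithmic loss. Magnitudes are never encoded.
\item \emph{Membership is a parity.} An integer $u$ lies in $A$ exactly when an odd number of the points $a,a+1$ $(a\in A)$ are at most $u$. Inserting a point twice does not change this parity, and neither does deleting a block of even length lying on one side of $u$. One decoder therefore serves all densities, and its blocks need no alignment.
\item \emph{A minimum erases decoding errors.} For B-splines with separated supports, the network can fail to find the right index only where all of them vanish. Taking a minimum with their periodic sum makes the result correct on all of $\Omega$.
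\end{enumerate}

Many ingredients are borrowed. Storing $m^2$ symbols in $m$ real parameters is the usual form of bit extraction \cite{yar18,vardi}. Recording a sparse support by bounded gaps is from \cite{siegel}, and our parity version of it is classical run-length coding. The choice of accuracy at each level follows \cite{bs,siegel}. Coding coefficients one binary digit at a time is standard in image compression \cite{cddd}, and was used for networks on uniform grids in \cite{lu}. B-splines were used for networks in \cite{suzuki}, and together with bit extraction in \cite{ylw}. Splitting a grid into classes with separated supports appears in \cite{yar18,yz}. Our contribution is to combine these so that the nonlinear case reduces to Theorem \ref{sets} below. Apart from the embeddings above, the only outside result used for Theorem \ref{upper} is Lemma \ref{splines}, which concerns linear approximation by splines.

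Section \ref{basic} collects three elementary constructions, and Section \ref{sparse} gives the membership test. Theorem \ref{upper} is proved in Section \ref{approx} and Theorem \ref{lower} in Section \ref{lowersec}. Logarithms are to base $2$. The letter $C$ denotes constants which depend at most on $s,p,q,d$ and need not be the same at each occurrence.

\section{Basic Network Constructions}\label{basic}

It is convenient to describe narrow networks as programs, in the spirit of \cite{kidger}. A \emph{program} has a read-only input and finitely many real \emph{registers}, initially zero. It performs a fixed sequence of \emph{steps}. Each step overwrites one register by
\[
\ell+c\,\sigma(\ell'),
\]
where $c\in\R$ and $\ell,\ell'$ are affine functions of the input and the registers. The output is the final value of a designated register. For example, $|v|=2\sigma(v)-v$ and $\min(v,w)=v-\sigma(v-w)$ each take one step. To compute a linear combination of programs, we run them in turn in the same registers, clearing these between runs, and keep the total in one extra register.

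\begin{lemma}[Programs are Networks]\label{programs}
On $\Omega$, the output of a program with $R$ registers and at most $L$ steps agrees with an element of $\Upsilon^{d+R+1,L}(\R^d)$.
\end{lemma}
\begin{proof}
Add idle steps so that there are exactly $L$. Let $v_j(x)\in\R^{d+R}$ list the input and the registers before step $j$. By continuity, there is a $T$ such that all entries of all $v_j$ are at least $-T$ on $\Omega$. Let hidden layer $j$ consist of $\sigma(v_j+T)=v_j+T$ together with the neuron $\sigma(\ell'(v_j))$ of step $j$. The state after step $j$ is an affine function of this layer.
\end{proof}

Our main tool is the sawtooth $D(t)=\operatorname{dist}(t,\Z)$, which deep networks compute cheaply \cite{telgarsky}. It extracts both digits and grid indices, because
\begin{equation}\label{frac}
D(h+z)=z\qquad\text{for } h\in\Z,\ 0\le z\le\tfrac12 .
\end{equation}

\begin{lemma}[Sawtooth]\label{saw}
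Let $T\ge2$. A register holding $t\in[-T,T]$ can be overwritten by $D(t)$ in at most $C\log T$ steps, using no other register.
\end{lemma}
\begin{proof}
Set $t\gets|t|$, and then $t\gets\min(t,2^j-t)$ for $j=\lceil\log T\rceil,\dots,1,0$. No step changes $D(t)$, and step $j$ maps $[0,2^j]$ into $[0,2^{j-1}]$. At the end $t\in[0,\frac12]$, so $t=D(t)$.
\end{proof}

We also need Yarotsky's approximate multiplication \cite{yar17}. A proof is included in Appendix \ref{app}.

\begin{lemma}[Products]\label{product}
Let $T>0$ and let $m\ge1$ be an integer. If two registers hold $v,w\in[-T,T]$, then $w$ can be overwritten by a number within $T^24^{-m}$ of $vw$ in $3m+3$ steps, using two more registers.
\end{lemma}

\section{Representation of Sparse Sets using Deep ReLU Networks}\label{sparse}

The following result takes the place of the sparse vector theorem of \cite{siegel}.

\begin{theorem}\label{sets}
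Let $N$ be an integer, let $1\le M\le N$, and let $A\subset\{0,\dots,N-1\}$ have at most $M$ elements. There is a program with four registers and at most $C\sqrt M\log(2N/M)$ steps which outputs $\mathbf 1_A(u)$ on each input $u\in\{0,\dots,N-1\}$.
\end{theorem}

The idea is to write the endpoints of the runs of $\mathbf 1_A$ in a square table. Only one row matters for a given $u$, and the gaps in a row fit into one real number.

\begin{proof}
Put $K=\lceil N/M\rceil$. Form a list, with repetitions, containing $a$ and $a+1$ for each $a\in A$, and two copies of each multiple of $K$ in $[0,N]$. Its length is even and at most $2M+2(M+1)\le6M$. Let $m$ be the least even integer with $m^2\ge 6M$. Sort the list, and repeat its last entry an even number of times to reach length $m^2$. The list starts at $0$, and consecutive entries differ by at most $K$. Write it row by row as a table $(t_{i,j})_{0\le i,j<m}$.

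The pair $a,a+1$ has an odd number of members $\le u$ exactly when $u=a$, and all other entries come in equal pairs. So $\mathbf 1_A(u)$ is the parity of the number of entries $\le u$. Let $i$ be the last row with $t_{i,0}\le u$. Each earlier row contains $m$ such entries, an even number, and later rows contain none. Since row $i$ is sorted,
\begin{equation}\label{parity}
\mathbf 1_A(u)=\sum_{j=0}^{m-1}(-1)^jH(u-t_{i,j}),
\end{equation}
where $H(v)=\sigma(v+1)-\sigma(v)$ is $1$ on the integers $v\ge0$ and $0$ on the integers $v<0$.

Store the gaps of each row $h$ as digits in base $b=2K+1$:
\[
z_h=\sum_{j=1}^{m-1}(t_{h,j}-t_{h,j-1})\,b^{-j}.
\]
For any real numbers $y_0,\dots,y_{m-1}$, the one belonging to row $i$ is
\[
y_i=y_0+\sum_{h=1}^{m-1}(y_h-y_{h-1})H(u-t_{h,0}).
\]
We can therefore load $v\gets u-t_{i,0}$ and $z\gets z_i$ in $Cm$ steps. Starting from $S=0$, now perform for $j=0,\dots,m-1$ the round
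\[
S\gets S+(-1)^jH(v),\qquad w\gets D(bz),\qquad v\gets v-(bz-w),\qquad z\gets w .
\]
A base $b$ fraction with digits in $\{0,\dots,K\}$ is at most $K/(b-1)=\frac12$. Hence, by \eqref{frac}, $bz-w$ is the leading digit of $z$, and $w$ holds the remaining digits. It follows that $v=u-t_{i,j}$ at the start of round $j$, so the final value of $S$ is \eqref{parity}. By Lemma \ref{saw}, the number of steps is at most $Cm\log b\le C\sqrt M\log(2N/M)$.
\end{proof}

\section{Approximation of Sobolev and Besov Functions using Deep ReLU Networks}\label{approx}

In this section we prove Theorem \ref{upper}. The centered B-spline of order $k$ is
\begin{equation}\label{bspline}
\varphi(t)=\frac1{(k-1)!}\sum_{j=0}^k(-1)^j\binom kj\sigma(t+k/2-j)^{k-1}.
\end{equation}
It is even, takes values in $[0,1]$, and vanishes for $|t|\ge k/2$. For $l\ge0$ and $\bi\in\Z^d$ put
\[
\phi_{l,\bi}(x)=\prod_{\nu=1}^d\varphi(2^lx_\nu-i_\nu).
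\]
This function vanishes on $\Omega$ unless $\bi$ lies in $I_l=\Z^d\cap(-k/2,2^l+k/2)^d$, a box of $N_l=(2^l+k-1)^d\le C2^{dl}$ points. Let $\mathcal S_l$ be the span of the $\phi_{l,\bi}$ on $\Omega$. As $k$ is even, these are the usual nested spaces of dyadic splines. For $c\in\R^{I_l}$ we use the \emph{normalized} norms
\[
\|c\|_p=\Big(\frac1{N_l}\sum_{\bi\in I_l}|c_\bi|^p\Big)^{1/p},\qquad \|c\|_\infty=\max_{\bi\in I_l}|c_\bi| .
\]

\begin{lemma}[DeVore and Popov {\cite[Section 4]{dp}}]\label{splines}
For $1\le p\le\infty$, $l\ge0$, $c\in\R^{I_l}$ and $f\in L_p(\Omega)$,
\[
C^{-1}\|c\|_p\le\Big\|\sum_{\bi\in I_l}c_\bi\phi_{l,\bi}\Big\|_{L_p(\Omega)}\le C\|c\|_p,
\qquad
\min_{g\in\mathcal S_l}\|f-g\|_{L_p(\Omega)}\le C\omega_k(f,2^{-l})_p .
\]
\end{lemma}

The first estimate is the equivalence of norms on polynomials, applied cell by cell. The second is Whitney's theorem, applied to a local operator which reproduces polynomials. The same two facts about polynomials are the analytic input of \cite{siegel}.

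The only functions which our networks have to approximate are the sums
\[
\Phi_{l,A}=\sum_{\bi\in A}\phi_{l,\bi},\qquad A\subset I_l .
\]

\begin{proposition}\label{sum}
Let $1\le M\le N_l$, let $A\subset I_l$ have at most $M$ elements, and let $m\ge1$ be an integer. There is a program with eight registers and at most
\[
C\big(\sqrt M\log(2N_l/M)+l+m\big)
\]
steps whose output is within $C4^{-m}$ of $\Phi_{l,A}$ at every point of $\Omega$.
\end{proposition}

The program evaluates a periodic array of separated B-splines, and uses Theorem \ref{sets} to switch off those whose index is not in $A$.

\begin{proof}
Split $A$ into its $(2k)^d$ residue classes modulo $2k$, and reserve one register for adding the results. It then suffices to treat $A\subset\mathbf e+2k\Z^d$, where $\mathbf e\in\{0,\dots,2k-1\}^d$, with seven registers.

Put $y=(2^lx-\mathbf e)/(2k)$. The B-spline with index $\mathbf e+2k\mathbf h$ vanishes unless $|y_\nu-h_\nu|<\frac14$ for all $\nu$. So at most one of these B-splines is nonzero at $x$, and since $\varphi$ is even,
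\[
\Psi(x):=\sum_{\mathbf h\in\Z^d}\phi_{l,\mathbf e+2k\mathbf h}(x)=\prod_{\nu=1}^d\varphi\big(2kD(y_\nu)\big)\in[0,1].
\]
Let $\ind:\R^d\to\R$ be an affine map which takes the box $I_l$ bijectively onto $\{0,\dots,N_l-1\}$. For every $x\in\Omega$ define
\[
h_\nu(x)=y_\nu+\tfrac14-D(y_\nu+\tfrac14),\qquad u(x)=\ind\big(\mathbf e+2k\mathbf h(x)\big).
\]
Let $\chi(x)$ be the output, on the input $u(x)$, of the program of Theorem \ref{sets} for the set $\ind(A)$. We claim that
\begin{equation}\label{min}
\Phi_{l,A}(x)=\min\{\Psi(x),\sigma(\chi(x))\}\qquad\text{for all }x\in\Omega .
\end{equation}
If $\Psi(x)=0$, both sides vanish, whatever the value of $\chi(x)$. Otherwise $\Psi(x)=\phi_{l,\bi}(x)$ for a single $\bi=\mathbf e+2k\mathbf h\in I_l$, and $\mathbf h(x)=\mathbf h$ by \eqref{frac}. Thus $\chi(x)=\mathbf 1_A(\bi)$, and both sides equal $\mathbf 1_A(\bi)\Psi(x)$.

It remains to evaluate \eqref{min}. We compute $\Psi$ from \eqref{bspline}, one coordinate at a time. Five registers hold $D(y_\nu)$, the current factor $\sigma(\cdot)$, its running power, the running sum in \eqref{bspline}, and the running product over $\nu$. The other two are used for the multiplications, which we carry out by Lemma \ref{product}. The values $D(y_\nu)\in[0,\frac12]$ are exact, and they undergo at most $C$ operations. By induction over these operations, all operands are bounded by $C$ and all errors by $C4^{-m}$. We obtain $\widetilde\Psi$ with $|\widetilde\Psi-\Psi|\le C4^{-m}$ in $C(l+m)$ steps.

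Keep $\widetilde\Psi$ and reuse the other six registers. Two of them compute $u(x)$, one coordinate at a time, in $C(l+1)$ steps, and four compute $\chi(x)$. Finally output $\min\{\widetilde\Psi,\sigma(\chi)\}$, which differs from \eqref{min} by at most $|\widetilde\Psi-\Psi|$.
\end{proof}

To prove Theorem \ref{upper}, we expand $f$ in B-splines and discard the low binary digits of the coefficients. Above a critical level $n$ the remaining digits form sparse sets, while below it the grids are small. Both the error and the cost then decay geometrically with the distance from level $n$.

\begin{proof}[Proof of Theorem \ref{upper}]
It suffices to treat $X=B^s_\infty(L_q(\Omega))$. Decreasing $q$ enlarges this space, so we may assume that $q\le p$ and $q<\infty$. (If $q>p$, replace $q$ by $p$. If $p=q=\infty$, replace $q$ by a finite number larger than $\max(1,d/s)$.)

\emph{The expansion.} Let $g_l\in\mathcal S_l$ be a best $L_q$-approximation to $f$, and let $g_{-1}=0$. By Lemma \ref{splines}, $g_l\to f$ in $L_q$, and $g_l-g_{l-1}\in\mathcal S_l$ has a coefficient vector of $q$-norm at most $C2^{-sl}\|f\|_X$. Scaling $f$ so that $\|f\|_X$ is a small constant, we get
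\begin{equation}\label{expansion}
f=\sum_{l\ge0}2^{-sl}\sum_{\bi\in I_l}c_{l,\bi}\phi_{l,\bi},\qquad\|c_l\|_q\le1 .
\end{equation}
Since $\|c_l\|_p\le N_l^{1/q-1/p}$, the series converges absolutely in $L_p$, and $\|f\|_{L_p(\Omega)}\le C$.

For $j\in\Z$, let $A_{l,j}^\pm$ be the set of $\bi\in I_l$ such that $\pm c_{l,\bi}>0$ and $\lfloor2^{-j}|c_{l,\bi}|\rfloor$ is odd. In other words, the binary digit of $|c_{l,\bi}|$ with place value $2^j$ is $1$. On this set $|c_{l,\bi}|\ge2^j$, so Chebyshev's inequality gives
\begin{equation}\label{cheb}
|A_{l,j}^\pm|\le M_{l,j}:=N_l2^{-qj_+},\qquad j_+=\max(j,0).
\end{equation}
Because $d/q-d/p<s$, we can fix $\lambda$ slightly larger than $d/q$ with
\begin{equation}\label{lambda}
\lambda q>d,\qquad\lambda(1-q/p)<s .
\end{equation}
Given an integer $n\ge1$, we keep at level $l$ the digits with $j\ge J_l$, where
\[
J_l=\begin{cases}\lceil(s+1)(l-n)\rceil& l<n,\\ \lceil\lambda(l-n)\rceil& l\ge n.\end{cases}
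\]
This turns \eqref{expansion} into
\begin{equation}\label{fn}
f_n=\sum_{l\ge0}\sum_{j\ge J_l}2^{j-sl}\big(\Phi_{l,A_{l,j}^+}-\Phi_{l,A_{l,j}^-}\big).
\end{equation}

\emph{The error.} The discarded part $\rho_l$ of $c_l$ satisfies $\|\rho_l\|_\infty\le2^{J_l}$ and $\|\rho_l\|_q\le1$. Hence $\|\rho_l\|_p\le\min\{2^{J_l},2^{(1-q/p)J_l}\}$. By Lemma \ref{splines} and \eqref{lambda},
\[
\|f-f_n\|_{L_p(\Omega)}\le C2^{-sn}\Big(\sum_{l<n}2^{l-n}+\sum_{l\ge n}2^{-(s-\lambda(1-q/p))(l-n)}\Big)\le C2^{-sn}.
\]
By \eqref{cheb}, a nonempty set in \eqref{fn} has $M_{l,j}\ge1$, and so $qJ_l\le qj\le dl+C$. As $\lambda q>d$, this forces $l\le Cn$ and $|j|\le Cn$. Thus \eqref{fn} has at most $Cn^2$ nonzero terms, with weights at most $2^{Cn}$. Apply Proposition \ref{sum} to each of them with $M=M_{l,j}$ and $m=n^2$, and accumulate the weighted sum in a ninth register. The output $g$ satisfies
\[
\|f_n-g\|_{L_\infty(\Omega)}\le Cn^22^{Cn}4^{-n^2}\le C2^{-sn}.
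\]

\emph{The depth.} The terms $l+m$ in Proposition \ref{sum} contribute at most $Cn^4$ steps altogether. At level $l$ the remaining terms contribute at most
\[
C\sqrt{N_l}\sum_{j\ge J_l}(1+qj_+)2^{-qj_+/2}\le C2^{dl/2}(1+|J_l|)\,2^{-q(J_l)_+/2}.
\]
By \eqref{lambda}, the total number of steps is therefore at most
\[
Cn^4+C2^{dn/2}\Big(\sum_{l<n}(1+n-l)2^{-d(n-l)/2}+\sum_{l\ge n}(1+l-n)2^{-(\lambda q-d)(l-n)/2}\Big)\le C_02^{dn/2}.
\]
Take the largest $n\ge1$ with $C_02^{dn/2}\le L$. By Lemma \ref{programs}, $g$ agrees on $\Omega$ with a network in $\Upsilon^{d+10,L}(\R^d)$, and
\[
\|f-g\|_{L_p(\Omega)}\le C2^{-sn}\le CL^{-2s/d}.
\]
If there is no such $n$, then $L\le C$ and the zero network suffices.
\end{proof}

\section{Lower Bounds}\label{lowersec}

The VC-dimension of a class $\mathcal G$ of functions on $\Omega$ is the largest number of points on which the functions $\sgn g$, $g\in\mathcal G$, realize every sign pattern. Here $\sgn0=-1$. Bartlett, Harvey, Liaw and Mehrabian \cite{bhlm} bound the VC-dimension of a ReLU architecture with $P$ parameters, $U$ units and depth $L$ by $C\min\{PL\log P,PU\}$. For $\Upsilon^{W,L}(\R^d)$ we have $P\le CW^2L$ and $U=WL+1$. As in \cite{siegel}, Theorem \ref{lower} thus reduces to a statement about general classes.

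\begin{theorem}\label{vc}
Let $\mathcal G$ be a class of measurable functions on $\Omega$ of VC-dimension at most $V$, where $V\ge1$ is an integer. There is an $f$ in the unit balls of both $W^s(L_q(\Omega))$ and $B^s_r(L_q(\Omega))$ with
\[
\inf_{g\in\mathcal G}\|f-g\|_{L_1(\Omega)}\ge c(s,d)V^{-s/d}.
\]
\end{theorem}

Siegel proves this for translation invariant classes and asks whether that hypothesis is needed. Related bounds in terms of the pseudo-dimension appear in \cite{mr,achour}. We use Siegel's bumps and shifted grids, but average over the signs instead of choosing them in advance, which makes the hypothesis unnecessary.

\begin{proof}
Let $n=\lceil(64V)^{1/d}\rceil$, $Z=\{0,\dots,n-1\}^d$ and $N=n^d$. Fix a smooth $\eta\ge0$ with integral $1$ and compact support in $(0,1)^d$. For each $\epsilon\in\{\pm1\}^Z$ put
\[
f_\epsilon(x)=\sum_{z\in Z}\epsilon_z\eta(nx-z),
\]
and pick any $g_\epsilon\in\mathcal G$. For $y\in[0,1)^d$, let $Y_\epsilon(y)$ count the $z\in Z$ with $\sgn g_\epsilon((y+z)/n)\ne\epsilon_z$. At each such point the error is at least $\eta(y)$, so
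\begin{equation}\label{l1}
\|f_\epsilon-g_\epsilon\|_{L_1(\Omega)}\ge\frac1N\int_{[0,1)^d}\eta(y)Y_\epsilon(y)\,dy .
\end{equation}

Fix $y$ and let $\epsilon$ be uniformly random. By the Sauer--Shelah lemma \cite{sauer}, $\mathcal G$ has at most $(eN/V)^V$ sign patterns on the $N$ points $(y+z)/n$. By Hoeffding's inequality, $\epsilon$ differs from a given pattern in at most $N/4$ places with probability at most $e^{-N/8}$. Since $N/V\ge64$,
\[
\mathbb P\big(Y_\epsilon(y)\le N/4\big)\le(eN/V)^Ve^{-N/8}\le\tfrac12 .
\]
So the right side of \eqref{l1} has mean at least $\frac18$. As the $g_\epsilon$ were arbitrary, some $f_\epsilon$ has $L_1$-distance at least $\frac18$ from $\mathcal G$.

The bumps have disjoint supports, so $|\partial^\alpha f_\epsilon|\le Cn^{|\alpha|}$ for $|\alpha|\le k$. This gives
\[
\omega_k(f_\epsilon,t)_q\le C\min(1,nt)^k,\qquad
|\partial^\alpha f_\epsilon(x)-\partial^\alpha f_\epsilon(x')|\le Cn^{|\alpha|}\min(1,n|x-x'|)\quad(|\alpha|<k).
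\]
Inserting these in the definitions shows that both the Sobolev and the Besov norm of $f_\epsilon$ are at most $C(s,d)n^s$. Dividing $f_\epsilon$ by this number finishes the proof.
\end{proof}

\appendix
\section{The Product Construction}\label{app}

\begin{proof}[Proof of Lemma \ref{product}]
Put $\alpha_0=(w+v)/(2T)$ and $\beta_0=(w-v)/(2T)$, and iterate $\alpha_j=2|\alpha_{j-1}|-1$ and $\beta_j=2|\beta_{j-1}|-1$. All of these numbers lie in $[-1,1]$. We have $\alpha_{j-1}^2=(\alpha_j+1)^2/4$, and likewise for $\beta$, so by induction
\[
\frac{vw}{T^2}=\alpha_0^2-\beta_0^2=2\sum_{j=1}^m4^{-j}(\alpha_j-\beta_j)+4^{-m}(\alpha_m^2-\beta_m^2).
\]
The last term is at most $4^{-m}$ in absolute value. Load $\alpha_0,\beta_0$ into the two extra registers and set $w\gets0$. For $j=1,\dots,m$, update the two registers to $\alpha_j,\beta_j$ and add $2T^24^{-j}(\alpha_j-\beta_j)$ to $w$. This takes $3m+3$ steps.
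\end{proof}

\end{document}
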